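\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newcommand{\mechanic}{\textsc{mechanic}}
\newcommand{\tuner}{\textsc{tuner}}
\newcommand{\circs}{\mathring{s}}
\DeclareMathOperator{\clip}{clip}

\title{Mechanic's Tuner: A Regret Bound Without Casework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Cutkosky, Defazio and Mehta for
\tuner, the online algorithm behind their learning rate tuner \mechanic. The
original proof rests on a three-variable inequality checked in five cases,
followed by a summation estimate and a Fenchel conjugate. We show instead, in
one chain of elementary inequalities, that a single quantity never decreases.
The argument applies to arbitrary gradient sequences and all nonnegative
comparators, gives explicit constants, and relies on no outside results.
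\end{abstract}

\section{Introduction}

Choosing the scale of a learning rate can be posed as an online learning problem
in one dimension. In each round $t=1,\dots,T$, the learner:
\begin{enumerate}
\item Commits to a scale $s_t\ge 0$.
\item Observes a number $h_t\in\mathbb{R}$, of which no bound is known in
advance, and pays $h_ts_t$.
\end{enumerate}
Its \emph{regret} against a fixed scale $\circs\ge0$ is
\[
R_T(\circs)=\sum_{t=1}^T h_t(s_t-\circs).
\]
Cutkosky, Defazio and Mehta \cite{mechanic} build \mechanic\ by inserting such a
learner, called \tuner, into a reduction from \cite{blackbox}. Their main
theorem \cite[Theorem~2]{mechanic} bounds its regret. With $W_0>0$ the initial
``wealth'' of the algorithm and $m_t=\max_{k\le t}|h_k|$, the bound is printed as
\begin{equation}\label{eq:printed}
R_T(\circs)\le W_0+\Big(\circs+\max_t s_t\Big)m_T
+O\left(\circs\,\log\Big(\frac{Tm_T}{m_1}\cdot\frac{\circs}{W_0}\Big)
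\sqrt{\sum_{t=1}^Th_t^2}\right).
\end{equation}
The logarithm here is informal, and Section~\ref{sec:reading} makes it precise.

This paper gives a simpler proof of that theorem. The difficult step in
\cite{mechanic} compares a piecewise-defined potential before and after a round,
and it splits into five cases according to the pieces involved. We observe that
the pieces are irrelevant. The potential is the integral of the algorithm's
betting rule, and the logarithm of the wealth is, up to quadratic errors, a
Riemann sum for that integral. All of the errors are paid for, round by round,
by the growth of the algorithm's own normalizer.

The closest earlier work is the ScInOL$_2$ algorithm of Kempka, Kot{\l}owski and
Warmuth \cite{scinol}, which uses two-sided versions of the same betting rule
and potential. The casework in \cite{mechanic} is modeled on theirs. Like
\cite{mechanic}, we use this potential, and we treat clipped gradients by the
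argument of Cutkosky \cite{hints}. Another line of work bounds the wealth of
different betting algorithms through the regret of an inner online learner that
selects the bets \cite{blackbox,matrixfree}. We need no inner learner, but
controlling a changing potential through smoothness and monotonicity is a
familiar step in the analysis of follow-the-regularized-leader
\cite{scalefree,book}. Our contribution is to show that this step makes the case
analysis unnecessary.

\section{Background: Coin Betting}\label{sec:background}

In the coin-betting view of online learning \cite{duality,coin}, $s_t$ is a
stake, and the learner's wealth is $W_0$ minus its total loss. The comparator
$\circs$ does well only when the sum of the negative gradients is large. It is
therefore enough to show that the wealth is then exponentially large. This
implication is usually expressed with Fenchel conjugates.

The only facts about logarithms that we need are
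\begin{equation}\label{eq:logs}
1+\log p\le p\quad(p>0),
\qquad\qquad
w-w^2\le\log(1+w)\quad(w\ge-1/2).
\end{equation}
The first is the Fenchel--Young inequality for the exponential in its plainest
form. The second is standard in betting arguments (see \cite{prod}). It holds
because $\log(1+w)-w+w^2$ vanishes at $0$ and has derivative $w(1+2w)/(1+w)$,
which has the sign of $w$ for $w>-1/2$.

\section{The \tuner\ algorithm}\label{sec:algo}

Algorithm~\ref{alg:tuner} is Algorithm~2 of \cite{mechanic} with discount factor
$\beta=1$, the setting of their theorem. Here $\clip(z,b,c)$ is the point of
$[b,c]$ nearest to $z$. We assume $h_1\ne0$, since \eqref{eq:printed} divides by
$m_1$.

\begin{algorithm}[ht]
\caption{\tuner\ \cite{mechanic}, with $\beta=1$}\label{alg:tuner}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $W_0>0$. Set $m_0=q_0=v_0=s_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Play $s_t$ and observe $h_t$.
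\STATE $\hat h_t\gets\clip(h_t,-m_{t-1},m_{t-1})$,\quad
       $m_t\gets\max(m_{t-1},|h_t|)$
\STATE $q_t\gets q_{t-1}-\hat h_t$,\quad
       $v_t\gets v_{t-1}+\hat h_t^2$,\quad
       $W_t\gets W_{t-1}-\hat h_ts_t$
\STATE $\sigma_t\gets\sqrt{4m_t^2+v_t}$
\STATE $s_{t+1}\gets (W_t/\sigma_t)\cdot\clip(q_t/\sigma_t,0,1)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Reading the pseudocode}

The pseudocode and the proof in \cite{mechanic} disagree in a few places, and we
take the version that the proof requires. Thus $m_t$ tracks $|h_t|$ rather than
$h_t$, the sum $q_t$ accumulates $-\hat h_t$ rather than $\hat h_t$, and the
wealth update uses $s_t$ rather than $s_{t-1}$. (As printed, the algorithm never
leaves $0$ when every $h_t=-1$.) Their proof also drops a numerical stability
constant $\epsilon$. We restore it in Section~\ref{sec:extensions}.

\subsection{Reading the logarithm}\label{sec:reading}

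The ratio $\circs/W_0$ in \eqref{eq:printed} depends on the units of the
gradients, and it makes the logarithm negative for small $\circs$. We write
$1+\circs m_1/W_0$ in its place.

This is the form to which the original argument leads. Its final lower bound on
the wealth has prefactor $W_0m_1/(T^2m_T)$, and taking the conjugate gives the
logarithm of $\circs m_1/W_0$ times a factor polynomial in $Tm_T/m_1$. When
$m_1\le1$, $\circs\ge W_0$ and $T\ge2$, our logarithm is at most twice the
printed one. In general some correction is unavoidable:
Appendix~\ref{sec:examples} shows that \eqref{eq:printed}, taken literally,
fails both for large $m_1$ and for small $\circs$.

\section{Theoretical Analysis}

\subsection{Regret Bound}

\begin{Theorem}[{\cite[Theorem~2]{mechanic}}, with explicit constants]
\label{thm:main}
For all $W_0>0$, all real $h_1,\dots,h_T$ with $h_1\neq0$, and all $\circs\ge0$,
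Algorithm~\ref{alg:tuner} satisfies
\[
R_T(\circs)\le W_0+\Big(\circs+\max_{t\le T} s_t\Big)m_T
+12\,\circs\,\log\left(\frac{Tm_T}{m_1}\Big(1+\frac{\circs m_1}{W_0}\Big)\right)
\sqrt{\sum_{t=1}^Th_t^2}.
\]
\end{Theorem}

\begin{proof}
Let $\phi(z)=\clip(z,0,1)$ and $z_t=q_t/\sigma_t$. Since $\hat h_1=0$, we have
$W_1=W_0$, $z_1=0$ and $\sigma_1=2m_1$. For $t\ge2$ let
$x_t=-\hat h_t/\sigma_{t-1}$. The updates give
\begin{equation}\label{eq:updates}
|x_t|\le\frac12,\qquad
W_t=W_{t-1}\big(1+\phi(z_{t-1})x_t\big),\qquad
z_t=\frac{\sigma_{t-1}}{\sigma_t}(z_{t-1}+x_t),\qquad
\frac{\sigma_t^2}{\sigma_{t-1}^2}\ge1+x_t^2.
\end{equation}
In particular $W_t>0$ and $s_t\ge0$. Because $|h_t-\hat h_t|=m_t-m_{t-1}$,
\begin{align}
R_T(\circs)
&=W_0+\sum_{t=1}^T(h_t-\hat h_t)(s_t-\circs)+(\circs q_T-W_T)
\label{eq:identity}\\
&\le W_0+\Big(\circs+\max_{t\le T}s_t\Big)m_T+(\circs q_T-W_T).\nonumber
\end{align}
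It remains to bound $\circs q_T-W_T$. This is negative if $\circs=0$, so let
$\circs>0$.

Set $a(z)=\int_0^z\phi(w)\,dw$. The heart of the proof is that
\begin{equation}\label{eq:invariant}
W_t\,\sigma_t^4\,e^{-a(z_t)}\quad\text{is nondecreasing in }t\ge1.
\end{equation}
To see this, fix $t\ge2$ and write $z=z_{t-1}$, $x=x_t$ and $y=\phi(z)x$. By
\eqref{eq:updates}, $z_t$ lies between $0$ and $z+x$. Moving toward $0$ cannot
increase $a$, because $w\phi(w)\ge0$ for all $w$. Hence
\begin{align*}
a(z_t)-a(z_{t-1})
&\le\int_z^{z+x}\phi(w)\,dw\\
&\le y+x^2/2 &&\text{since $\phi$ is $1$-Lipschitz}\\
&\le(y-y^2)+2(x^2-x^4) &&\text{since $y^2\le x^2\le1/4$}\\
&\le\log\frac{W_t}{W_{t-1}}+2\log\frac{\sigma_t^2}{\sigma_{t-1}^2}
&&\text{by \eqref{eq:logs} and \eqref{eq:updates}},
\end{align*}
which is \eqref{eq:invariant}.

Now compare $t=T$ with $t=1$ in \eqref{eq:invariant}. Using $a(z)\ge z-1$ first
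and \eqref{eq:logs} last, we get
\[
\frac{q_T}{\sigma_T}\le1+a(z_T)
\le1+\log\frac{W_T\sigma_T^4}{W_0\sigma_1^4}
\le\frac{W_T}{\circs\sigma_T}+\log\frac{\circs\sigma_T^5}{W_0\sigma_1^4}.
\]
Multiplying by $\circs\sigma_T$ yields
\begin{equation}\label{eq:explicit}
\circs q_T-W_T\le\circs\sigma_T\log\frac{\circs\sigma_T^5}{W_0\sigma_1^4}
\le5\,\circs\sigma_T
\log\left(\frac{Tm_T}{m_1}\Big(1+\frac{\circs m_1}{W_0}\Big)\right),
\end{equation}
where we used $\sigma_T\le\sqrt{T+3}\,m_T\le 2Tm_T$ and
$2\circs m_1/W_0\le(1+\circs m_1/W_0)^5$. The last logarithm is nonnegative,
$\sigma_T^2\le5\sum_th_t^2$, and $5\sqrt5<12$. The theorem follows.
\end{proof}

\subsection{Other betting rules and the use of $\epsilon$}\label{sec:extensions}

The same proof covers two variants that are not analyzed in \cite{mechanic}.

First, \eqref{eq:invariant} used only that $\phi$ is $1$-Lipschitz, $|\phi|\le1$
and $w\phi(w)\ge0$. We may therefore take $\phi(z)=\clip(z,-1,1)$ or
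$\phi(z)=\tanh z$ in line~7. Both satisfy $a(z)\ge|z|-1$. For these rules
Theorem~\ref{thm:main} holds for every real $\circs$, with $|\circs|$ and
$|s_t|$ on the right side.

Second, suppose that line~7 uses $W_t/(\sigma_t+\epsilon)$ in place of
$W_t/\sigma_t$, for some $\epsilon\ge0$. Put
$\kappa_t=\sigma_t/(\sigma_t+\epsilon)$. Since $a$ is convex and nonnegative
with $a(0)=0$,
\[
\kappa_ta(z_t)\le\kappa_t\frac{\sigma_{t-1}}{\sigma_t}\,a(z+x)
\le\kappa_{t-1}a(z+x).
\]
The same chain, with $y=\kappa_{t-1}\phi(z)x$, now proves \eqref{eq:invariant}
with $\kappa_ta(z_t)$ in place of $a(z_t)$. As
$\kappa_Ta(z_T)\ge q_T/(\sigma_T+\epsilon)-1$, the first inequality of
\eqref{eq:explicit} becomes
\[
\circs q_T-W_T\le\circs(\sigma_T+\epsilon)
\log\frac{\circs(\sigma_T+\epsilon)\sigma_T^4}{W_0\sigma_1^4}.
\]

\section{Conclusion}

The regret bound for \tuner\ follows from the monotonicity of
$W_t\sigma_t^4e^{-a(z_t)}$, which holds because the betting rule is bounded, is
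Lipschitz, and never bets against the running sum. Like the original theorem,
this concerns the idealized \tuner\ with $\beta=1$. The version of \mechanic\
used in practice discounts its statistics and bets with $\phi\equiv1$, which
violates the sign condition. Does it have a similar monotone quantity?

\appendix
\section{Limitations of the Printed Logarithm}\label{sec:examples}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It justifies
Section~\ref{sec:reading} with two examples in which \eqref{eq:printed} fails
for every absolute constant $C$ in the $O(\cdot)$, even if $\log(\cdot)$ is read
as $\log(e+\cdot)$.

\subsection{Large $m_1$}

Take $W_0=\circs=\lambda$ and $h_t=-\lambda$ for all $t$. The outputs $s_t$ do
not depend on $\lambda$, so $R_T(\circs)/\lambda^2\to T$ as $\lambda\to\infty$.
The right side of \eqref{eq:printed}, divided by $\lambda^2$, tends to
$1+C\sqrt T\log(e+T)$. This is less than $T$ for large $T$.

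\subsection{Small $\circs$}

Take $W_0=h_1=1$ and an integer $n\ge5$, and put $\delta=n^{-5}$ and
$k=\lfloor\log n\rfloor$. We omit time subscripts on the current state.

From a state with $q=0$ and $\delta\sigma\le m$, a \emph{cycle} feeds the
gradient $-\delta\sigma$ and then its negative. The algorithm plays $0$ and then
$W\delta/(\sigma(1+\delta^2))$, which is at most $\delta$ when $W\le1$. The
cycle restores $q=0$, divides $W$ by $1+\delta^2$, and multiplies $\sigma^2$ by
$1+2\delta^2$. Thus it decreases $W\sigma$ and increases $W\sigma^2$. After the
first round we have $W=1$ and $\sigma=2$, and we continue as follows.
\begin{enumerate}
\item Run cycles until $\sigma\ge n$. Then $\sigma\le2n$ and
$n^{-2}\le W\le2/\sigma$.
\item By continuity, choose $g\in(0,1)$ with $Wg/(\sigma^2+g^2)=\delta$. Feed
$-g$, $n$ and $g-1$, against which the algorithm plays $0$, $\delta$ and $0$.
Now $q=0$ and $m=n$. Since $\sigma^2$ has grown by at most $4n^2$, we have
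$W\sigma\le5$.
\item Run cycles until $\sigma\ge n/\delta$. Then $\sigma\le2n/\delta$ and
$W\le5\delta/n$.
\item Feed $-n$ for $k/\delta$ rounds. Each round multiplies $W$ by at most
$1+\delta$. Hence $W\le5\delta$ throughout, and every output is at most
$\delta$.
\end{enumerate}
This sequence has $m_T=n$, $\max_ts_t=\delta$, $q_T=kn/\delta$,
$T=O(k/\delta^2)$ and $\sum_th_t^2=O(n^2/\delta^2)$. Only $h_1$ and the gradient
$n$ in step~2 are clipped. For $\circs=\delta^2/n$, identity \eqref{eq:identity}
therefore gives
\[
R_T(\circs)-W_0-\Big(\circs+\max_ts_t\Big)m_T
=k\delta-W_T-\delta-2\delta^2\ge(k-7)\delta.
\]
The last term of \eqref{eq:printed} is only $O(\delta\log k)$, so
\eqref{eq:printed} fails as $n\to\infty$. The last term in
Theorem~\ref{thm:main} is $O(k\delta)$, which is tight on this example up to a
constant factor.

\end{document}
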